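# Semi-supervised Concordance Learning with Unknown Bounded Weights: The Optimal Approximation Factor Is Linear, Not Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust concordance learning tolerates a wrong propensity score model when the treatment effect is a monotone function of a linear index. We determine how far this guarantee extends without the index assumption. Let $L^*$ be the concordance loss of the best linear index. Suppose that propensity misspecification and covariate shift together produce an unknown weight that varies by at most a factor $\Gamma$. Assume continuous covariates in $\mathbb R^p$, bounded effects, finite second moments and one correct working model, but no smoothness. From $n$ labeled and $N$ unlabeled records we construct an estimator with loss at most $\min\{6\Gamma+1,\,22\Gamma-21\}L^*+O_P(\sqrt{p/n}+\sqrt{p/N})$. For $p\ge2$, no estimator of a linear index has a uniform factor below $\Gamma$, even if the target covariate law is known. The factor $\Gamma$ is exact for noiseless outcomes with a known baseline. Under covariate shift without unlabeled data, the optimal factor is exactly $\Gamma^2$. Examples show that the factor $\Gamma^2$ also applies to the existing doubly robust criterion, to its post-stratified version, and to every semi-supervised method at a single fixed treatment budget.

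*Keywords:* Covariate shift; Double robustness; Minimax lower bound; Optimal treatment regime

## 1 Introduction

A treatment that cannot be offered to everyone is often allocated by ranking patients on a prescriptive index $\beta'X$. Concordance-assisted learning (CAL; Fan et al., 2017) chooses $\beta$ so that this ranking agrees, pair by pair, with the conditional treatment effect $D(X)$. Peng, Zhou and Lu (2026) extended CAL to semi-supervised (SS) data, in which covariates and treatments are recorded for many subjects and outcomes for only a few.

Their theory covers two situations. In the first, the propensity score is known and $D$ need not have an index structure. In the second, the propensity model may be wrong, but $D$ must be a monotone function of a linear index. Both require the labeled and unlabeled samples to share a covariate law. The authors leave covariate shift for future work and suggest calibration weighting as a remedy.

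A wrong propensity model and a covariate shift act on the concordance function in the same way: each subject receives an unknown weight. Under a monotone index model, positive weights do not move the maximizer. Otherwise they do. If the weights vary by a factor $\Gamma$, the weights of pairs vary by $\Gamma^2$, so the loss of CAL is at most $\Gamma^2$ times the loss $L^*$ of the best linear index. We ask whether unlabeled data can reduce this factor, and by how much.

Related questions have been studied for losses that involve one subject at a time. Unweighted likelihood is minimax optimal for well-specified parametric models under shift (Ge et al., 2024). Under misspecification, least squares multiplies the approximation error by the density ratio. Amortila et al. (2024) remove this amplification when the approximation error is small in supremum norm. Ben-David and Urner (2012) show that adaptation can need sample sizes that grow with the domain, even with unlabeled target data. Yamamoto and Wainwright (2026) use such data to tilt a least squares criterion.

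For treatment rules, Chu et al. (2023) calibrate to a target population, while Hatt et al. (2021) and Lei et al. (2023) optimize worst-case values under bounded selection bias. Arno et al. (2026) give an orthogonal loss for ranking treatment effects. To our knowledge, the optimal approximation factor for concordance has not been determined.

The table summarizes our answer. It assumes the conditions of Section 4 and one correct working model. The factors are worst cases over laws with no smoothness, and the lower bounds concern procedures that return a linear index.

| Problem | Factor multiplying the best linear loss | Theorem |
|---|---|---|
| Covariate shift, labeled data only, $p\ge2$ | exactly $\Gamma^2$ | 5.1(a) |
| Unlabeled data available, $p\ge2$ | between $\Gamma$ and $\min\{6\Gamma+1,22\Gamma-21\}$ | 4.1(a), 5.1(b) |
| The same, with noiseless outcomes and known baseline | exactly $\Gamma$ | 4.1(b), 5.1(b) |
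| Doubly robust or post-stratified concordance, $p=2$ | at least $\Gamma^2$ | 5.2 |
| One fixed budget, unlabeled data available, $p=1$ | at least $\Gamma^2$ | 5.3 |

Unlabeled data therefore reduce the factor from quadratic to linear, and no further. The hardest part is the linear upper bound with noisy outcomes. Concordance loss is an average of regrets over treatment budgets, but the last row shows that a linear bound fails at individual budgets. Our proof combines all budgets through a new inequality, Lemma S2.

Section 2 describes the data and the loss. Section 3 defines the estimator, and Section 4 states its properties. Section 5 gives the lower bounds and examples, and Section 6 discusses what remains open. All proofs are in the supplementary material that follows.

## 2 Methodology

### 2.1 Data representation

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment and $Y$ the outcome. Write
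$$\pi(X)=\Pr(A=1\mid X),\qquad E(Y\mid X,A)=\mu(X)+AD(X).$$
Under consistency and no unmeasured confounding, $D$ is the conditional treatment effect. The target covariate law is $P$, and expectations of functions of $X$ are taken under $P$ unless marked otherwise.

The labeled sample $\{(X_i,A_i,Y_i)\}_{i=1}^n$ is i.i.d. with covariate law $r\,dP$, where the density ratio $r$ is unknown. We write $E_\ell$ for expectation under its law. The unlabeled sample $\{(X_j,A_j)\}_{j=n+1}^{n+N}$ is i.i.d., independent of the labeled sample, with covariate law $P$ and the same propensity score. Peng, Zhou and Lu (2026) take $r=1$.

Let $\nu$ and $\tilde\pi\in(0,1)$ be fixed working models for $\mu$ and $\pi$. If they are fitted on independent data, our results hold conditionally on the fits. Define
$$V=\frac{\{Y-\nu(X)\}\{A-\tilde\pi(X)\}}{\tilde\pi(X)\{1-\tilde\pi(X)\}},\qquad W=\frac{A}{\tilde\pi(X)},\qquad w=\frac{r\pi}{\tilde\pi}.$$
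Conditioning on $X$ gives, for every set $S$,
$$E_\ell(W1_S)=E(w1_S),\qquad |E_\ell(V1_S)-E(wD1_S)|\le B,\tag{1}$$
where
$$B=E\left|\frac{r(\mu-\nu)(\pi-\tilde\pi)}{\tilde\pi(1-\tilde\pi)}\right|.$$
The bias $B$ is zero if either working model is correct.

### 2.2 Concordance loss

Let $X_1,X_2$ be independent draws from $P$, and put $D_i=D(X_i)$. For $\|\beta\|=1$ define
$$L(\beta)=E\{(D_1-D_2)_+I(\beta'X_1<\beta'X_2)\},\qquad L^*=\min_{\|\beta\|=1}L(\beta).$$
For continuous covariates, the concordance function is
$$C(\beta)=E\{(D_1-D_2)I(\beta'X_1>\beta'X_2)\}=E(D_1-D_2)_+-2L(\beta).$$
Maximizing $C$ is thus the same as minimizing $L$. In a monotone index model, $L^*=0$.

The loss has a direct meaning for treatment. Treat the fraction $u$ of patients with the largest index, and compare the resulting value with the best value attainable by treating a fraction $u$. Then $L(\beta)$ is the average of this regret over $u\in(0,1)$. This is a special case of Lemma S1; Sadatsafavi et al. (2019) give a related identity.

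The supervised doubly robust estimator of Fan et al. (2017) maximizes
$$\sum_{1\le i\ne j\le n}(V_iW_j-V_jW_i)I(\beta'X_i>\beta'X_j).$$
When $B=0$, its population criterion is
$$C^{\rm DR}(\beta)=E\{w(X_1)w(X_2)(D_1-D_2)I(\beta'X_1>\beta'X_2)\}.\tag{2}$$
Both doubly robust SS estimators of Peng, Zhou and Lu (2026) are built to estimate the maximizer of this same criterion.

We say that an estimator has *factor* $\kappa$ over a class of laws if, for every $\epsilon>0$, the supremum over the class of $\Pr\{L(\hat\beta)>\kappa L^*+\epsilon\}$ tends to zero as the sample sizes grow.

## 3 Semi-supervised learning with unknown weights

The proposed method uses the unlabeled subjects only to place thresholds. Each of them defines a rule: treat everyone whose index is at least as large as this subject's. The labeled data then score that rule.

Write $H(\beta,c)=\{x:\beta'x\ge c\}$. Let $\mathcal S$ be the class of sets
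$$(H\cap H_1)\cup(H^c\cap H_2),$$
where $H,H_1,H_2$ are closed half-spaces, with $\emptyset$ and $\mathbb R^p$ allowed. These are the decision trees of depth two with linear splits. They serve only as competitors, and the output is a linear index.

For a set $S$ and a treatment cost $t\in[-1,1]$, define the weighted net gain and its best value over $\mathcal S$:
$$\hat J_t(S)=\frac1n\sum_{i=1}^n(V_i-tW_i)1_S(X_i),\qquad \hat\psi(t)=\max_{S\in\mathcal S}\hat J_t(S).$$
Score a rule by its regret at the cost most favorable to it:
$$\hat R(S)=\min_{|t|\le1}\{\hat\psi(t)-\hat J_t(S)\}.$$
This comparison resembles the ROC convex hull of Provost and Fawcett (2001). The estimator is
$$\hat\beta\in\arg\min_{\|\beta\|=1}\hat\Phi(\beta),\qquad \hat\Phi(\beta)=\frac1N\sum_{j=n+1}^{n+N}\hat R\{H(\beta,\beta'X_j)\}.\tag{3}$$
The minimum exists because $\hat\Phi$ takes finitely many values. The method needs no bandwidth, no estimate of $w$ and no knowledge of $\Gamma$.

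## 4 Properties of the proposed estimator

We use three conditions.

**Condition 1.** $P$ has a Lebesgue density, and $|D|\le1$.

**Condition 2.** $w_0\le w\le\Gamma w_0$ for some $w_0>0$ and $\Gamma\ge1$.

**Condition 3.** $E_\ell(V^2+W^2)\le M^2$.

Condition 1 excludes ties and fixes the scale of the effects. Condition 2 bounds the combined size of the shift and the propensity error; $\Gamma=1$ when both are absent. Condition 3 is a moment bound. No smoothness or index structure is imposed.

**Theorem 4.1.** *Assume Conditions 1–3.*

*(a) The estimator (3) satisfies*
$$L(\hat\beta)\le\min\{6\Gamma+1,\ 1+22(\Gamma-1)\}\,L^*+\mathcal E,$$
*where $\mathcal E\ge0$ and, for a universal constant $C_0$,*
$$E\,\mathcal E\le\frac{1}{w_0}\left\{8B+C_0M\left(\sqrt{p/n}+\sqrt{p/N}\right)\right\}.$$

*(b) Suppose also that $Y=\nu(X)+AD(X)$ almost surely. Replace $\hat\psi(t)$ in (3) by $n^{-1}\sum_{i=1}^nW_i\{Y_i-\nu(X_i)-t\}_+$. Then $L(\hat\beta)\le\Gamma L^*+\mathcal E$, with the same bound on $E\,\mathcal E$.*

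When $B=0$, part (a) bounds the limiting excess loss by $22(\Gamma-1)L^*$. This is the product of the error in the weights and the error in the index model. The two situations treated by Peng, Zhou and Lu (2026) are the cases in which one of these errors is zero.

The proof does not use independence between the two samples. When $r=1$, the labeled covariates can therefore supply the thresholds in (3) as well.

## 5 Limits of concordance learning

The lower bounds hold in two simple classes. In both, $P$ has a density, $0\le Y\le1$, $\nu=\mu=0$ and $\tilde\pi=1/2$. An unknown function $g$ takes values in $[1,\Gamma]$.

- In the *shift class* $\mathcal P_{\rm s}(\Gamma)$, $\pi=1/2$ and $r=g/Eg$.
- In the *propensity class* $\mathcal P_{\rm p}(\Gamma)$, $r=1$ and $\pi=g/(2\Gamma)$.

Both classes satisfy Conditions 1–3 with $B=0$, $w_0\ge1/\Gamma$ and $M^2=8$. Estimators may be randomized and may depend on $\Gamma$.

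**Theorem 5.1.** *Let $p\ge2$ and $\Gamma>1$.*

*(a) For each $\kappa\in[1,\Gamma^2)$ there is $\epsilon>0$ such that, for every $n$ and every estimator $\tilde\beta$ based on the labeled sample alone,*
$$\sup_{\mathcal P_{\rm s}(\Gamma)}\Pr\{L(\tilde\beta)>\kappa L^*+\epsilon\}\ge1/2.$$
*The supervised doubly robust estimator has factor $\Gamma^2$ over this class.*

*(b) For each $\kappa\in[1,\Gamma)$ there is $\epsilon>0$ such that, for every $n$, every $N$ and every estimator $\tilde\beta$ based on both samples and on $P$,*
$$\sup_{\mathcal P}\Pr\{L(\tilde\beta)>\kappa L^*+\epsilon\}\ge1/3,$$
*where $\mathcal P$ is either $\mathcal P_{\rm s}(\Gamma)$ or $\mathcal P_{\rm p}(\Gamma)$.*

*Both lower bounds hold within the subclasses where $Y=AD(X)$.*

Let $\kappa^*$ be the infimum of the SS factors attainable over either class. Theorems 4.1 and 5.1 give
$$\Gamma-1\le\kappa^*-1\le\min\{6\Gamma,\ 22(\Gamma-1)\}.$$
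The optimal excess loss is thus of order $(\Gamma-1)L^*$ over the whole range of $\Gamma$.

The next theorem shows that two natural criteria miss this order. Given a finite partition, *post-stratification* reweights the labeled law by a constant on each cell, so that every cell has its exact target probability.

**Theorem 5.2.** *Let $p=2$, $\Gamma>1$ and $\kappa\in[1,\Gamma^2)$.*

*(a) There is a law in $\mathcal P_{\rm p}(\Gamma)$ for which $L^*>0$ and every maximizer of (2) has loss greater than $\kappa L^*$.*

*(b) There is $\epsilon>0$ with the following property. For every $\eta>0$ there are a law in $\mathcal P_{\rm s}(\Gamma)$ and a finite partition of its covariate support into cells of diameter at most $\eta$, such that every maximizer of the post-stratified population concordance has loss greater than $\kappa L^*+\epsilon$.*

Part (a) has no covariate shift, so it lies in the sampling framework of Peng, Zhou and Lu (2026).

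The improvement in Theorem 4.1 depends on averaging over budgets. For a set $S$ with $P(S)=1/2$, let
$$\operatorname{Reg}(S)=\sup_{P(S')=1/2}E(D1_{S'})-E(D1_S),$$
and let $\operatorname{Reg}^*$ be its infimum over half-spaces of probability $1/2$.

**Theorem 5.3.** *Let $p=1$, let $P$ be known to be uniform on $[0,1]$, and let $\Gamma>1$. For each $\kappa\in[1,\Gamma^2)$ there is $\epsilon>0$ such that, for all $n,N$ and every estimated half-line $\tilde S$ of probability $1/2$,*
$$\sup\Pr\{\operatorname{Reg}(\tilde S)>\kappa\operatorname{Reg}^*+\epsilon\}\ge1/3.$$
*The supremum is over the laws with this $P$ in either $\mathcal P_{\rm s}(\Gamma)$ or $\mathcal P_{\rm p}(\Gamma)$.*

## 6 Discussion

When the index model fails, a wrong propensity model must have a cost. For the existing criterion the worst-case cost is quadratic in $\Gamma$. The unavoidable cost is linear, and it is attained by using target covariates to place thresholds.

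Several questions remain. With noisy outcomes we have determined the order of the optimal factor, but not its exact value. Our bound improves on $\Gamma^2$ only when $\Gamma>3+\sqrt{10}$. We have not derived a limit distribution for (3), and exhaustive computation of it is practical only for small $p$. Finally, the lower bounds are uniform statements about linear indices. Smoothness of $w$, or a richer class of output rankings, can change the answer.

## Supplementary Material

### S1 Two lemmas on rankings

In this section $(D,U)$ is a random pair with $|D|\le1$ and $U$ uniform on $(0,1)$. Let $F$ be the distribution function of $D$ and $Q$ its quantile function. For independent copies of the pair, put
$$L_U=E\{(D_1-D_2)_+I(U_1<U_2)\}.$$
For an event $S$, define
$$e(S,t)=E\{(D-t)_+1_{S^c}+(t-D)_+1_S\}.$$
The norm $\|\cdot\|_2$ is that of $L_2[-1,1]$.

The first lemma writes the pairwise loss as a single-subject loss, in the spirit of the rank comparisons of Diaconis and Graham (1977).

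**Lemma S1.** *Let $q:(0,1)\to[-1,1]$ be nondecreasing, and let $F_q(t)$ be the length of $\{u:q(u)\le t\}$. Then*
$$\int_0^1e(\{U>u\},q(u))\,du=L_U+\tfrac12\|F_q-F\|_2^2.$$
*In particular, the integral equals $L_U$ when $q=Q$.*

*Proof.* Write each positive part as an integral of indicators over $t$, and integrate over $u$ first. The left side becomes
$$\int_{-1}^1E\big[I(D>t)\{F_q(t)-U\}_++I(D\le t)\{U-F_q(t)\}_+\big]dt.$$
Use $x_+=(-x)_++x$ in the second term, and $E(c-U)_+=c^2/2$ for $c\in[0,1]$. The integrand is then
$$F_q(t)^2/2-F_q(t)F(t)+E\{UI(D\le t)\}.$$
On the other hand,
$$L_U=\int_{-1}^1\Pr(D_2\le t<D_1,\ U_1<U_2)\,dt=\int_{-1}^1\big[E\{UI(D\le t)\}-F(t)^2/2\big]dt.$$
Subtracting gives the result. ∎

The second lemma concerns the best threshold on $U$ when the two kinds of error have different prices. Such threshold problems also describe isotonic expectile regression (Jordan et al., 2022). What matters here is that the bound involves the product of the prices, and not the square of the larger one.

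**Lemma S2.** *For $a,b>0$ let*
$$\rho_{a,b}(t)=\min_{0\le v\le1}E\{a(t-D)_+I(U>v)+b(D-t)_+I(U\le v)\}.$$
*Then $\rho_{a,b}$ is Lipschitz and $\|\rho_{a,b}'\|_2^2\le2ab\,L_U$.*

*Proof.* The objective is jointly continuous in $(v,t)$ and uniformly Lipschitz in $t$. It is differentiable in $t$ away from the atoms of $D$. Hence $\rho_{a,b}$ is Lipschitz, and at almost every $t$ its derivative equals that of the objective at any minimizer. Let $v(t)$ be a measurable choice of minimizer, and set
$$\alpha(t)=\Pr\{D\le t,\ U>v(t)\},\qquad \omega(t)=\Pr\{D>t,\ U\le v(t)\}.$$
Then $\rho_{a,b}'=a\alpha-b\omega$ almost everywhere.

Put $\xi_t=b(D-t)_+-a(t-D)_+$. The objective equals $bE(D-t)_+-E\{\xi_tI(U>v)\}$, so $v(t)$ maximizes $E\{\xi_tI(U>v)\}$. Fix $u\in(0,1)$ and $s\in[-1,1]$, and define
$$\chi(t)=\max_{0\le v\le u}E\{\xi_tI(v<U\le u)\}.$$
This function is nonnegative, nonincreasing and Lipschitz. If $v(t)<u$, the maximum is attained at $v(t)$. So for almost every $t$,
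$$-\chi'(t)\ge a\Pr\{D\le t,\ v(t)<U\le u\}+b\Pr\{D>t,\ v(t)<U\le u\}.$$
The right side is zero when $v(t)\ge u$, so the inequality holds in that case too.

Integrate this over $[s,1]$, and use
$$\chi(s)-\chi(1)\le bE\{(D-s)_+I(U\le u)\}=b\int_s^1\Pr(D>t,\ U\le u)\,dt.$$
After rearranging, we obtain
$$a\int_s^1\Pr\{D\le t,\ v(t)<U\le u\}\,dt\le b\int_s^1\Pr\{D>t,\ U\le u,\ U\le v(t)\}\,dt.$$

Now take $(s,u)=(D_2,U_2)$ and average. On the left, both subjects lie in $\{D\le t,\ U>v(t)\}$ in a specified order, which has probability $\alpha(t)^2/2$. With $\Omega_t=\{D_2\le t<D_1,\ U_1<U_2\}$, this gives
$$\frac a2\int\alpha^2\le b\int\Pr\{\Omega_t,\ U_1\le v(t)\}\,dt.$$
Apply the same argument to $(-D,1-U)$, with $a$ and $b$ exchanged and the minimizer $1-v(t)$ at level $-t$. It gives
$$\frac b2\int\omega^2\le a\int\Pr\{\Omega_t,\ U_2>v(t)\}\,dt.$$

The two events on the right sides cover $\Omega_t$, and their intersection has probability $\alpha(t)\omega(t)$. Since $\int\Pr(\Omega_t)\,dt=L_U$,
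$$\frac{a}{2b}\int\alpha^2+\frac{b}{2a}\int\omega^2\le L_U+\int\alpha\omega.$$
Multiplying by $2ab$ yields $\int(a\alpha-b\omega)^2\le2abL_U$. ∎

### S2 Proof of Theorem 4.1

Dividing $V$ and $W$ by $w_0$ does not change $\hat\beta$. It divides $w$, $B$ and $M$ by $w_0$. We may therefore assume $1\le w\le\Gamma$.

Define the population quantities
$$J_t(S)=E\{w(D-t)1_S\},\qquad \psi(t)=\sup_{S\in\mathcal S}J_t(S),$$
$$\mathcal R(S,t)=\psi(t)-J_t(S),\qquad R(S)=\min_{|t|\le1}\mathcal R(S,t).$$
Let $F_\beta$ be the distribution function of $\beta'X$. The rank $U_\beta=F_\beta(\beta'X)$ is uniform, and $L_{U_\beta}=L(\beta)$. Up to a null set, $S_{\beta,u}=\{U_\beta>u\}$ is a half-space. The population version of $\hat\Phi$ is
$$\Phi(\beta)=\int R\{H(\beta,c)\}\,dF_\beta(c)=\int_0^1R(S_{\beta,u})\,du.$$

Let $e_w$ denote $e$ with the weight $w$ inserted in the expectation. Then
$$e_w(S,t)=E\{w(D-t)_+\}-J_t(S),\qquad e\le e_w\le\Gamma e,\qquad \mathcal R\le e_w.\tag{S1}$$
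Let $\gamma$ minimize $L$; it exists because $L$ is continuous on the sphere. Write $U=U_\gamma$.

**Step 1: sampling error.** We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a class of sets with VC dimension $d\ge1$ and a square-integrable multiplier $Z$,
$$E\sup_S\Big|n^{-1}\sum_{i=1}^n Z_i1_S(X_i)-E(Z1_S)\Big|\le C(d\,EZ^2/n)^{1/2}.\tag{S2}$$
By Sauer's lemma, $\mathcal S$ has VC dimension at most $Cp$. From (1) and (S2), the error $\epsilon_1=\sup_{S\in\mathcal S,|t|\le1}|\hat J_t(S)-J_t(S)|$ satisfies
$$E\epsilon_1\le B+CM\sqrt{p/n}.$$
Also, $|\hat R-R|\le2\epsilon_1$ on half-spaces.

Since $|R(S)-R(S')|\le2E(w1_{S\triangle S'})$, the function $c\mapsto R\{H(\beta,c)\}$ has total variation at most $2Ew\le2M$. Let $\epsilon_2$ be the largest difference between the unlabeled empirical probability and the target probability of a half-space. Then $E\epsilon_2\le C\sqrt{p/N}$, and integration by parts gives
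$$\sup_\beta|\hat\Phi(\beta)-\Phi(\beta)|\le2\epsilon_1+2M\epsilon_2.$$
Thus, with $\beta=\hat\beta$ and $\epsilon=4\epsilon_1+4M\epsilon_2$,
$$\Phi(\beta)\le\Phi(\gamma)+\epsilon.\tag{S3}$$
The rest of the proof is deterministic, and we take $\mathcal E=2\epsilon$.

**Step 2: the selected costs.** Let $q(u)$ minimize $\mathcal R(S_{\beta,u},t)$ over $|t|\le1$. The terms of this function that depend on $t$ are $\psi(t)+tE(w1_{S_{\beta,u}})$. The coefficient of $t$ is strictly decreasing in $u$. Adding the optimality inequalities at two values of $u$ shows that $q$ is nondecreasing.

Put $\Delta=\|F_q-F\|_2$. Lemma S1 gives
$$T:=\int_0^1e(S_{\beta,u},q(u))\,du=L(\beta)+\Delta^2/2.\tag{S4}$$
By (S1) and Lemma S1,
$$\Phi(\gamma)\le\int_0^1\mathcal R(S_{\gamma,u},Q(u))\,du\le\Gamma L^*.\tag{S5}$$

**Step 3: comparison with a tree.** Let $\rho=\rho_{\Gamma,1}+\rho_{1,\Gamma}$, defined from $(D,U)$ as in Lemma S2. We claim that every half-space $S$ satisfies
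$$e(S,t)\le\mathcal R(S,t)+\rho(t).\tag{S6}$$
Let $v_+$ and $v_-$ attain $\rho_{\Gamma,1}(t)$ and $\rho_{1,\Gamma}(t)$, respectively. Define
$$S_+=S^c\cap\{U>v_+\},\qquad S_-=S\cap\{U\le v_-\}.$$
The set $(S\setminus S_-)\cup S_+$ belongs to $\mathcal S$, up to a null set. Therefore
$$\mathcal R(S,t)\ge E\{w(D-t)1_{S_+}\}+E\{w(t-D)1_{S_-}\}.$$

Because $1\le w\le\Gamma$, we have $(D-t)_+\le w(D-t)+\Gamma(t-D)_+$. Apply this on $S_+$, and note that $S^c\setminus S_+\subset\{U\le v_+\}$. This gives
$$E\{(D-t)_+1_{S^c}\}\le E\{w(D-t)1_{S_+}\}+\rho_{\Gamma,1}(t).$$
In the same way,
$$E\{(t-D)_+1_S\}\le E\{w(t-D)1_{S_-}\}+\rho_{1,\Gamma}(t).$$
Adding the two proves (S6).

**Step 4: averaging over budgets.** Apply (S6) at $(S_{\beta,u},q(u))$ and integrate over $u$. By (S3) and (S5),
$$T\le\Gamma L^*+\epsilon+\int\rho\,dF_q.$$
Choosing $v=u$ in both terms of $\rho(Q(u))$ gives $\rho(Q(u))\le(\Gamma+1)e(S_{\gamma,u},Q(u))$. Hence $\int\rho\,dF\le(\Gamma+1)L^*$.

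Lemma S2 gives $\|\rho'\|_2\le2\sqrt{2\Gamma L^*}$. By integration by parts and the Cauchy–Schwarz inequality,
$$\int\rho\,d(F_q-F)=\int_{-1}^1(F-F_q)\rho'\,dt\le\Delta\sqrt{8\Gamma L^*}.$$
Combining these bounds,
$$L(\beta)+\Delta^2/2\le(2\Gamma+1)L^*+\Delta\sqrt{8\Gamma L^*}+\epsilon.\tag{S7}$$
Since $\Delta\sqrt{8\Gamma L^*}\le\Delta^2/2+4\Gamma L^*$, we conclude that
$$L(\beta)\le(6\Gamma+1)L^*+\epsilon.$$

**Step 5: the bound near $\Gamma=1$.** We also have
$$\Delta\sqrt{8\Gamma L^*}\le\Delta^2/4+8\Gamma L^*\le T/2+8\Gamma L^*.$$
So (S7) implies $T\le22\Gamma L^*+2\epsilon$.

Next, $\Phi(\gamma)\le\int_0^1\mathcal R(S_{\gamma,u},q(u))\,du$. The difference $\mathcal R-e_w$ depends only on $t$, so (S3) yields
$$\int_0^1e_w(S_{\beta,u},q(u))\,du\le\int_0^1e_w(S_{\gamma,u},q(u))\,du+\epsilon.$$
By (S1) and Lemma S1, it follows that $T\le\Gamma(L^*+\Delta^2/2)+\epsilon$. Substituting $\Delta^2/2=T-L(\beta)$ gives
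$$L(\beta)\le L^*+(1-\Gamma^{-1})T+\epsilon/\Gamma\le\{1+22(\Gamma-1)\}L^*+2\epsilon.$$
This proves part (a).

**Step 6: noiseless outcomes.** Here $B=0$, and the modified $\hat\psi$ estimates $\psi(t)=E\{w(D-t)_+\}$. Writing $(D-t)_+=\int_t^1I(D>s)\,ds$ shows that its expected uniform error is at most $2M/\sqrt n$. Add this error to $\epsilon_1$. Steps 1 and 2 then remain valid, and now $\mathcal R=e_w\ge e$. By (S3)–(S5),
$$L(\beta)\le T\le\Phi(\beta)\le\Gamma L^*+\epsilon.$$
This proves part (b). ∎

### S3 Two constructions

**Four discs.** Let $K_1,\dots,K_4\subset\mathbb R^2$ be the discs of radius $1/10$ with centers
$$z_1=(0,0),\quad z_2=(1,-1),\quad z_3=(0,8),\quad z_4=(-1,7).$$
Take any continuous law on their union, with masses $m_1,\dots,m_4>0$. Given a function $h$ with values in $[0,1]$ and a number $0<\delta\le m_3/2$, set
$$D=0\ \text{on }K_1,\qquad D=\delta h\ \text{on }K_2,\qquad D=\tfrac12\ \text{on }K_3,\qquad D=\tfrac12+\delta h\ \text{on }K_4.$$
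Define
$$\Lambda_1=\delta m_1E(h1_{K_2}),\qquad \Lambda_2=\delta m_3E(h1_{K_4}).$$
Put $\sigma=0$ if $h$ is constant on each disc, and $\sigma=\delta(m_2^2+m_4^2)$ otherwise.

**Lemma S3.** *There is a partition $\mathcal B_1\cup\mathcal B_2$ of the unit circle, depending only on the discs, such that*
$$\Lambda_j\le\inf_{\beta\in\mathcal B_j}L(\beta)\le\Lambda_j+\sigma,\qquad j=1,2.$$

*Proof.* For a unit vector $\beta$, consider the three numbers
$$\beta'(z_2-z_1)=\beta_1-\beta_2,\qquad \beta'(z_3-z_1)=8\beta_2,\qquad \beta'(z_4-z_3)=-\beta_1-\beta_2.$$
At least one is below $-2/5$. If $\beta_2<-1/20$, the second is. Otherwise $|\beta_1|+\beta_2>0.9$, so the first or the third is. The corresponding pair of discs is then reversed entirely, with a margin of at least $1/5$.

Let $\mathcal B_1$ consist of the directions for which the first or second number is below $-2/5$, and let $\mathcal B_2$ be the rest. Placing $K_2$ below $K_1$ costs $\Lambda_1$. Placing $K_3$ below $K_1$ costs $m_1m_3/2\ge\Lambda_1$. Every direction in $\mathcal B_2$ places $K_4$ below $K_3$, which costs $\Lambda_2$. This proves the lower bounds.

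The direction $(-2,1)/\sqrt5$ lies in $\mathcal B_1$ and orders the discs as $K_2<K_1<K_3<K_4$. The direction $(2,1)/\sqrt5$ lies in $\mathcal B_2$ and orders them as $K_1<K_2<K_4<K_3$. Their losses between discs are $\Lambda_1$ and $\Lambda_2$, respectively. Their losses within discs are at most $\sigma$. ∎

**Extension to $p>2$.** Append $p-2$ independent standard normal coordinates, on which nothing else depends. Write $\beta=(b,c)$ with $b\in\mathbb R^2$. Given $\eta>0$, choose $s>0$ with $\Pr\{\mathcal N(0,2s^2)>1/5\}\le\eta$.

If $\|c\|\le s\|b\|$, classify $\beta$ according to $b/\|b\|$. The reversal in the proof above then occurs with conditional probability at least $1-\eta$.

If $\|c\|>s\|b\|$, put $\beta$ in $\mathcal B_1$. A subject from $K_3$ then ranks below one from $K_1$ with probability at least $c_\eta=\Pr\{\mathcal N(0,2s^2)>9\}$. This costs at least $\Lambda_1$, provided $\delta\le c_\eta m_3/2$.

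For such $\delta$, Lemma S3 therefore holds in dimension $p$ with lower bound $(1-\eta)\Lambda_j$ and the same upper bound.

**Hidden marks.** The next device follows the arguments of Robins and Ritov (1997) and Ben-David and Urner (2012). Cut a region into $k$ cells of equal target probability. On each cell, fix a map $\zeta$ into $\mathbb R/\mathbb Z$ that sends the conditional target law to the uniform law.

Draw an independent uniform $\tau$ for each cell, and *mark* $x$ if $\zeta(x)-\tau\in[0,\phi)$ modulo one. Exactly a fraction $\phi$ of every cell is marked. Each fixed point is marked with probability $\phi$.

**Lemma S4.** *Consider two families of laws indexed by the vector of all the $\tau$'s. Suppose that the following hold for both labeled and unlabeled records.*

1. *Every cell has probability at most $1/k$.*
2. *The density of a record depends on this vector only through the $\tau$ of the cell containing the record, and does not depend on it outside the cells.*
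3. *The density of one record, averaged over $\tau$, is the same in the two families.*

*If $k\ge3(n+N)^2$, then every test between the families errs with probability at least $1/3$ under some member of one of them.*

*Proof.* On the event that no two records fall in the same cell, the averaged joint density is the product of the averaged one-record densities. The two mixtures therefore agree on this event. Its complement has probability at most $(n+N)^2/k\le1/3$. So the two averaged error probabilities sum to at least $2/3$. ∎

### S4 Proofs of Theorems 5.1–5.3

In the four-disc examples, the target law is uniform within each disc and $Y=AD(X)$. We prove Theorem 5.1 for $p=2$. Since $\kappa$ is strictly below the stated bound, the case $p>2$ follows from the extension of Lemma S3, with $\eta$ and $\delta$ small enough.

**Proof of Theorem 5.1(a).** Take $h=1$ and $\delta=1/(4+4\Gamma)$. Define two laws in $\mathcal P_{\rm s}(\Gamma)$.

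- In law 1, the target masses are proportional to $(\Gamma,\Gamma,1,1)$, and $g$ equals $(1,1,\Gamma,\Gamma)$ on the four discs.
- In law 2, these two vectors are exchanged.

Under both laws, the labeled covariates give mass $1/4$ to each disc. The labeled samples are thus identically distributed.

Under law $j$, Lemma S3 gives $L^*=\Lambda_{3-j}>0$, and every $\beta\in\mathcal B_j$ has loss at least $\Lambda_j=\Gamma^2L^*$. For at least one $j$, the event $\tilde\beta\in\mathcal B_j$ has probability at least $1/2$. This proves the lower bound.

For the upper bound, (2) equals a constant minus $2L_w(\beta)$, where $L_w$ is $L$ with pair weights $w(X_1)w(X_2)$. We have
$$w_0^2L\le L_w\le\Gamma^2w_0^2L.$$
The sample criterion, divided by $n(n-1)$, is an average over permutations of means over $\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality and (S2), its expected uniform error is at most $CM^2\sqrt{p/n}$. Its maximizer therefore has factor $\Gamma^2$. ∎

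**Proof of Theorem 5.1(b).** Take $m_1=m_3=1/2-m$ and $m_2=m_4=m\le1/4$, with $\delta=1/8$. Place hidden marks on $K_2$ and $K_4$, with fractions $\phi_2$ and $\phi_4$. Let $h$ be the indicator of a mark.

In family 1, set
$$(\phi_2,\phi_4)=\Big(\frac{\Gamma}{1+\Gamma},\ \frac1{1+\Gamma}\Big).$$
In family 2, exchange the two fractions. On each of $K_2$ and $K_4$, put $g=\Gamma$ on the smaller of the marked and unmarked parts. Put $g=1$ everywhere else. The target law $P$ and the number $Eg$ are the same for all members of both families.

At every $x\in K_2\cup K_4$, in both families,
$$E_\tau\{gI(h=1)\}=E_\tau\{gI(h=0)\}=\frac{\Gamma}{1+\Gamma}.$$
In either $\mathcal P_{\rm s}(\Gamma)$ or $\mathcal P_{\rm p}(\Gamma)$, the density of a record is an affine function of $gI(h=1)$ and $gI(h=0)$. So Lemma S4 applies. For some $j$ and some member of family $j$, the event $\tilde\beta\in\mathcal B_j$ has probability at least $1/3$.

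On that event $L(\tilde\beta)\ge\Lambda_j=\Gamma\Lambda_{3-j}$, whereas
$$L^*\le\Lambda_{3-j}+2\delta m^2,\qquad \Lambda_{3-j}=\frac{\delta m(1/2-m)}{1+\Gamma}.$$
Choose $m$ so small that $\Gamma\Lambda_{3-j}>\kappa(\Lambda_{3-j}+2\delta m^2)$, and let $\epsilon$ be half the difference. Neither choice depends on $n$, $N$ or $k$. ∎

**Proof of Theorem 5.2(a).** Use the target masses, $g$ and $\delta$ of law 1 in the proof of Theorem 5.1(a), now within $\mathcal P_{\rm p}(\Gamma)$. Take $h=\theta$ on $K_2$ and $h=1$ on $K_4$, where $\kappa/\Gamma^2<\theta<1$.

The criterion (2) is a positive multiple of the concordance under the law that gives mass $1/4$ to each disc. Under that law, $\Lambda_1<\Lambda_2$ and $\sigma=0$. By Lemma S3, every maximizer lies in $\mathcal B_1$.

Under $P$, such a direction has loss at least $\Lambda_1=\theta\Gamma^2\Lambda_2$, while $0<L^*\le\Lambda_2$. Its loss thus exceeds $\kappa L^*$. ∎

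**Proof of Theorem 5.2(b).** Use the masses and $\delta$ from the proof of Theorem 5.1(b). Partition each disc into cells of diameter at most $\eta$. Mark a fraction $\phi_2$ of each cell of $K_2$ and a fraction $\phi_4$ of each cell of $K_4$. Let $h$ indicate the marks. Put $g=\Gamma$ on the unmarked part of $K_2$ and on the marked part of $K_4$, and $g=1$ elsewhere.

Post-stratification restores the masses $m_j$. It changes the marked fractions to
$$\tilde\phi_2=\frac{\phi_2}{\phi_2+\Gamma(1-\phi_2)},\qquad \tilde\phi_4=\frac{\Gamma\phi_4}{\Gamma\phi_4+1-\phi_4}.$$
Choose $\kappa'\in(\kappa,\Gamma^2)$ and set $\phi_2=\kappa'\phi_4$. As $\phi_4\to0$, the ratio $\tilde\phi_2/\tilde\phi_4$ tends to $\kappa'/\Gamma^2<1$. Fix $\phi_4$ small enough that $\tilde\phi_2<\tilde\phi_4$.

The quantities $\Lambda_j$ are of order $m$, while $\sigma=2\delta m^2$. For small $m$, Lemma S3 applied to the post-stratified law therefore places every maximizer in $\mathcal B_1$.

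Under $P$, such a direction has loss at least $\kappa'\Lambda_2$, while $L^*\le\Lambda_2+\sigma$. Decrease $m$ until $\kappa'\Lambda_2>\kappa(\Lambda_2+\sigma)$, and let $\epsilon$ be half the difference. These choices do not depend on $\eta$. ∎

**Proof of Theorem 5.3.** Up to null sets, the available rules are $S_1=[0,1/2]$ and $S_2=(1/2,1]$. Place hidden marks on both halves, with a common fraction $\phi\le1/2$. Define $g$ and an auxiliary function $f$ as follows.

| Part | $g$ | $f$ |
|---|---|---|
| $S_1$, unmarked | $\Gamma$ | $-1$ |
| $S_1$, marked | $1$ | $\Gamma(1-\phi)/\phi$ |
| $S_2$, unmarked | $1$ | $-1$ |
| $S_2$, marked | $\Gamma$ | $(1-\phi)/(\Gamma\phi)$ |

The two families have $D=1/2+\delta f$ and $D=1/2-\delta f$, where $\delta>0$ is small enough that $0\le D\le1$. Let $Y=0$ when $A=0$, and let $Y$ be Bernoulli with mean $D(X)$ when $A=1$.

The density of a record is affine in $g$ and $gD$. At every point $E_\tau(gf)=0$, so Lemma S4 applies in either class. Put
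$$\lambda_1=\frac\delta2\{\Gamma(1-\phi)+\phi\},\qquad \lambda_2=\frac\delta2\Big\{\frac{1-\phi}{\Gamma}+\phi\Big\}.$$

In the first family, an optimal set of probability $1/2$ contains all marked points. Hence $\operatorname{Reg}(S_1)=\lambda_2$ and $\operatorname{Reg}(S_2)=\lambda_1$. In the second family, an optimal set avoids all marked points, and the two regrets are exchanged.

By Lemma S4, under some member of these families the estimated rule has regret $\lambda_1$ with probability at least $1/3$, while $\operatorname{Reg}^*=\lambda_2$. Finally, $\lambda_1/\lambda_2\to\Gamma^2$ as $\phi\to0$. Fix $\phi$ with $\lambda_1>\kappa\lambda_2$, and take $\epsilon=(\lambda_1-\kappa\lambda_2)/2$. ∎
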